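\documentclass[a4paper,11pt]{revtex4-1}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{Intention Recognition with Indivisible Actions:\\ a Sharp Threshold for the Continuum Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the functional dynamics of Fujimoto and Kaneko, each of two players partly reads the other's strategy function and optimizes against it. The equilibria of this dynamics were obtained for continuous actions, although real quantities come in smallest units. We ask whether these equilibria are recovered as the unit tends to zero.

We treat exact maximizers with partial recognition, near a smooth nondegenerate equilibrium whose slopes at the crossing point satisfy $0<|a_1a_2|<1$. With deterministic intentions, the equilibrium is never recovered: on any finite action sets with smallest spacing $s$, every orbit leaves a fixed neighborhood of it within $O(\log(1/s))$ steps. With randomized intentions, read through their means, there is a sharp threshold. Near the crossing point, the equilibrium is a limit of fixed points on some finite action sets with a bounded ratio of largest to smallest spacing if and only if $|a_1a_2|\ge1/4$. Below the threshold, the least error on arbitrarily fine sets with ratio at most $\kappa$ has order $\kappa^{-\gamma}$ for large $\kappa$, where $\gamma=\log4/\log(1/|4a_1a_2|)$.

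In the duopoly game, the linear equilibrium with both firms active lies below the threshold for all partial degrees of recognition. With integer outputs, every deterministic fixed point has a crossing point at which one firm simply best responds. For instance, if the market size is a multiple of four, two identical firms with recognition degree $1/2$ have a fixed point whose only outcomes are the two Stackelberg equilibria.
\end{abstract}

\maketitle

\section{Introduction}
A player who expects a rival to react has a reason to depart from the best response. Fujimoto and Kaneko \cite{FK} turned this idea into a dynamics of functions. An intention is a function from the other's action to one's own, and player $i$ repeatedly re-optimizes it while giving weight $\epsilon_i$ to the reply prescribed by the other's intention. When both weights lie strictly between 0 and 1, they find equilibria that are neither Nash nor Stackelberg. These are sustained by the slopes of the two functions.

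An action, however, is a number of products or a sum of money, and it has a smallest unit. An intention is then a staircase, which has no slope. For a strictly concave one-shot payoff, rounding moves the best response by at most one unit. A player who reads a staircase behaves differently, because it pays to stand at the edge of a step. Does a sufficiently small unit nevertheless reproduce the equilibria of mutual recognition?

Related models give reasons for doubt. Smooth reaction functions have been derived for the alternating-move duopoly \cite{MT87}, and affine ones for iterated conjectures in quadratic games \cite{CCBR}, in both cases with continuous actions. For a saver with quasi-geometric discounting, Krusell and Smith \cite{KS} constructed step-function equilibria that coexist with a smooth one. Numerical methods often fail to converge in that model, which has been attributed to the multiplicity of solutions \cite{MM05,MM16}, and lotteries have been used to obtain continuous equilibria \cite{CE}. Multiplicity leaves open whether a finite model has \emph{some} equilibrium close to the smooth one. General limit theorems such as that of Ref.~\cite{FL} do not decide this either, since they use approximate equilibria. We know of no earlier criterion for exact ones in this class of models.

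Here we answer the question for the dynamics of Ref.~\cite{FK}, near any smooth nondegenerate equilibrium with a stable crossing point. We first show that deterministic intentions on finite action sets cannot stay close to it. We then allow randomization, so that fixed points always exist. On nearly even action sets, whether they can approach the smooth equilibrium is decided by one number, the product of the two slopes, and the critical value is $1/4$. Below this value we determine, up to constant factors, how uneven the action sets must be to reach a given accuracy. The duopoly game serves as the main example. The longer proofs are in the Supplementary Material.

\section{Functional dynamics on finite action sets}
Let $u_i(x_1,x_2)$ be the payoff of player $i\in\{1,2\}$, let $j$ denote the other player, and fix $\epsilon_1,\epsilon_2\in(0,1)$. A player who faces action $y$, chooses $x$, and expects the reply $w$ evaluates
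\begin{equation}
U_1(x,w,y):=u_1(x,\epsilon_1w+(1-\epsilon_1)y),\qquad
U_2(x,w,y):=u_2(\epsilon_2w+(1-\epsilon_2)y,x).
\end{equation}
The dynamics of Ref.~\cite{FK} is
\begin{equation}
f_i[t+1](y)=\argmax_x U_i(x,f_j[t](x),y),
\label{cont}
\end{equation}
where $x$ ranges over an interval. A crossing point of $(f_1,f_2)$ is a pair with $x_1=f_1(x_2)$ and $x_2=f_2(x_1)$.

Consider a fixed point $(f_1^*,f_2^*)$ of Eq.~\eqref{cont} with an interior crossing point, near which $u_i$ and $f_i^*$ are $C^2$. Let $a_i$ be the slope of $f_i^*$ there. We call this equilibrium \emph{regular} if, at the crossing point,
\begin{itemize}
\item[(R1)] $\partial u_i/\partial x_j\ne0$ for both players;
\item[(R2)] the second derivative $H_i$ of $x\mapsto U_i(x,f_j^*(x),y)$ is negative for both players;
\item[(R3)] $0<|a_1a_2|<1$.
\end{itemize}
All three theorems below concern a regular equilibrium. Affine changes of the actions commute with the dynamics. We therefore move the crossing point to the origin, orient the axes so that $\partial u_i/\partial x_j<0$, and rescale one axis so that
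\begin{equation}
|a_1|=|a_2|=\alpha:=\sqrt{|a_1a_2|}.
\end{equation}
We work on $I=[-\rho,\rho]$, where $\rho$ is any sufficiently small positive number.

Now let player $i$ have a finite action set $X_i$. An intention assigns to each $y\in X_j$ a probability distribution on $X_i$, with support $S_i(y)$ and mean $f_i(y)$. An \emph{orbit} is any sequence of pairs of intentions with
\begin{equation}
S_i[t+1](y)\subset\argmax_{x\in X_i}U_i(x,f_j[t](x),y),
\label{disc}
\end{equation}
and a fixed point is a constant orbit. The orbit is \emph{deterministic} if all supports are single points. It is then an orbit of Eq.~\eqref{cont} on $X_1,X_2$, with ties broken arbitrarily. A randomized intention is read through its mean. This agrees with expected utility when $u_i$ is affine in $x_j$. By Kakutani's theorem, randomized fixed points always exist.

Let $h$ be the greatest length of a component of $I\setminus X_i$, and let $s$ be the least distance between two points of $X_i\cap I$, both taken over the two players. The \emph{unevenness} of the action sets is $\kappa:=h/s$. An orbit is \emph{$\delta$-accurate up to time $T$} if $h\le\delta$ and
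\begin{equation}
|x-f_i^*(y)|\le\delta\quad\text{for all }i,\quad y\in X_j\cap I,\quad x\in S_i[t](y),\quad 0\le t\le T.
\end{equation}
Nothing is required of the intentions outside $I$.

The positive constants $c,C$ in the theorems may depend on the game, the equilibrium and $\rho$, but not on the action sets. Within the proofs, constants and $O(\cdot)$ terms are independent of $\rho$ as well. We take $\rho$ small and then $\delta/\rho$ small.

\section{Deterministic intentions}
The slope of player $i$'s indifference curves in the $(x,w)$ plane is
\begin{equation}
M_i(x,w,y):=-\partial_xU_i/\partial_wU_i .
\end{equation}
This function is $C^1$ near the origin. In terms of the local inverse of $f_i^*$, the first-order condition for Eq.~\eqref{cont} reads
\begin{equation}
(f_j^*)'(x)=M_i\bigl(x,f_j^*(x),(f_i^*)^{-1}(x)\bigr).
\label{foc}
\end{equation}
In particular, $M_i(0,0,0)=a_j$. Differentiating the first-order condition in $y$ gives $H_ia_i=\partial_wU_i\,\partial_yM_i$ at the origin. Hence, on $[-3\rho,3\rho]^3$,
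\begin{equation}
\partial_wU_i<0,\qquad |M_i|\le1,\qquad a_i\,\partial_yM_i>0.
\label{signs}
\end{equation}

Take an orbit that is $\delta$-accurate up to time $T$, and follow player 1 at even times and player 2 at odd times. In the arguments about this orbit, $X_t,S_t,f_t,U_t,M_t,a_t$ belong to the player followed at time $t$. Define that player's \emph{repertoire} by
\begin{equation}
R_t:=\bigcup_{y\in X_{t+1}\cap I}S_t(y).
\end{equation}
With $\beta:=(1+\alpha)/2$, accuracy implies that $R_t\subset[-\beta\rho,\beta\rho]$. It also implies that $R_t$ has diameter at least $\alpha\rho$ and that its consecutive points are at most $3\delta$ apart.

The following lemma holds with or without randomization. It adapts the usual single-crossing argument \cite{MS}.

\begin{lemma}\label{lem}
Let $1\le t\le T$, $y\in X_{t+1}\cap I$, $x\in S_t(y)$, and $x'\in X_t\cap I$ with $x'\ne x$. Put $w=f_{t-1}(x)$ and $w'=f_{t-1}(x')$. Then
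\begin{equation}
w'\ge w-|x'-x|.
\label{La}
\end{equation}
If moreover $x'\in S_t(y')$ for some $y'\in X_{t+1}\cap I$, then
\begin{gather}
\frac{w'-w}{x'-x}=M_t(x,w,y)+O(|x'-x|+|y'-y|),\label{Lb}\\
a_t(x'-x)(y'-y)\ge0.\label{Lc}
\end{gather}
\end{lemma}

\begin{proof}
Let $\varphi$ solve $\varphi'(\xi)=M_t(\xi,\varphi(\xi),y)$ on $I$ with $\varphi(x)=w$. Then $U_t(\xi,\varphi(\xi),y)$ is constant. Since $x$ is optimal and $\partial_wU_t<0$, we have $w'\ge\varphi(x')$. This gives Eq.~\eqref{La}.

In the second case, let $\psi$ solve $\psi'(\xi)=M_t(\xi,\psi(\xi),y')$ with $\psi(x')=w'$. Likewise $w\ge\psi(x)$. Thus $(w'-w)/(x'-x)$ lies between the average slopes of $\varphi$ and $\psi$ from $x$ to $x'$. In particular, $|w'-w|\le|x'-x|$, and Eq.~\eqref{Lb} follows because $M_t$ is Lipschitz.

For Eq.~\eqref{Lc}, we may assume $x<x'$. Then $\varphi-\psi$ is nonnegative at $x$ and nonpositive at $x'$. If $a_t(y'-y)<0$, Eq.~\eqref{signs} makes its derivative positive at each of its zeros, which is impossible.
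\end{proof}

\begin{theorem}\label{det}
There are $c,C>0$ such that, on any finite action sets, a deterministic orbit that is $c$-accurate up to time $T$ has $T\le C\log(1/s)$. In particular, no deterministic fixed point is $c$-accurate.
\end{theorem}

\begin{proof}
As the orbit is deterministic, $f_{t-1}$ maps $R_t$ into $R_{t-1}$. By Eq.~\eqref{Lb}, it multiplies distances in $R_t$ by factors $\alpha+O(\rho)\in[\alpha/2,\beta]$. Hence $f_0\circ\dots\circ f_{T-1}$ sends two distinct points of $R_T$ to two \emph{distinct} points of $R_0$ at distance at most $2\rho\beta^T$. Therefore $s\le2\rho\beta^T$.
\end{proof}

The mechanism is that a reader of intentions never uses two nearby actions that draw the same reply. Every distinction made now must thus be backed by a finer distinction made by the other player one step earlier, and the smallest unit ends this regress. The theorem applies to every window of time, so any later return to the equilibrium is also short-lived.

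\subsection{Example: duopoly game}
Let $u_i=x_i(p_i-x_1-x_2)$, where $p_i$ is the maximal price minus firm $i$'s unit cost. We omit the zero floor on the price used in Ref.~\cite{FK}. It is inactive near the equilibrium, and it changes no maximizer when costs are positive.

For linear intentions with $q=a_1a_2$, the first-order conditions give
\begin{equation}
-a_i=\frac{1-\epsilon_i}{2}+\epsilon_iq,\qquad
q=\prod_{i=1,2}\left(\frac{1-\epsilon_i}{2}+\epsilon_iq\right).
\end{equation}
The equilibrium of Ref.~\cite{FK} corresponds to the smaller root. The product on the right is positive at $q=0$, and both of its factors are below $1/2$ at $q=1/4$. Hence
\begin{equation}
0<a_1a_2<1/4\qquad\text{for all }\epsilon_1,\epsilon_2\in(0,1).
\label{duo}
\end{equation}
Also $H_i=-2(1+\epsilon_ia_j)<0$. The equilibrium is therefore regular whenever both firms produce, and Theorem~\ref{det} applies. The next two propositions describe what is found on the integers instead.

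\begin{proposition}\label{fol}
Let $X_1=X_2=\{0,\dots,N\}$. Every deterministic fixed point of the duopoly game has a crossing point. At the crossing point with least $x_2$, at least one firm plays an exact best response of the one-shot integer game. The same holds at the crossing point with least $x_1$.
\end{proposition}

\begin{proposition}\label{ex}
On the same action sets, let $p_1=p_2=N$ and $\epsilon_1=\epsilon_2=\epsilon\in[1/2,1)$. Suppose that $L:=N/(3-2\epsilon)$ and $B:=(1-\epsilon)L$ are positive integers, and put
\begin{equation}
f(y):=\begin{cases}L&(y<L),\\ \text{an integer nearest to }B-(1-\epsilon)(y-L)/2&(y\ge L).\end{cases}
\end{equation}
Then $(f,f)$ is a fixed point, and its only crossing points are $(L,B)$ and $(B,L)$.
\end{proposition}

For $\epsilon=1/2$, the linear equilibrium has each firm supply about $0.350N$. For every $N$ divisible by four, Proposition~\ref{ex} gives instead $(N/2,N/4)$ and $(N/4,N/2)$, which are the Stackelberg outcomes. A leader and a follower can thus appear between firms with identical costs, recognition and intentions. The threshold $L$ resembles the deterrence quantity that Maskin and Tirole \cite{MT88} obtained from large fixed costs.

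\section{Randomized intentions}
Randomization allows the mean reply to fall between two actions of the repertoire. By Eq.~\eqref{Lc}, however, each gap of the repertoire can be used in this way against only one action of the other player. A repertoire of $\nu$ actions thus offers at most $2\nu-1$ distinct mean replies. Each step can double the number of distinctions, while it spreads them over an interval that is $1/\alpha$ times longer. The two effects balance at $\alpha=1/2$, and the following theorems show that this is the true threshold. For $\alpha<1/2$, put
\begin{equation}
\gamma:=\frac{\log2}{\log(1/(2\alpha))}=\frac{\log4}{\log(1/|4a_1a_2|)}.
\end{equation}

\begin{theorem}\label{low}
There are $c,C>0$ such that an orbit that is $\delta$-accurate up to time $T$ has $T\le C\log(1/s)$ in each of the following cases.
\begin{itemize}
\item[(i)] $|a_1a_2|<1/4$ and $\delta\le c\kappa^{-\gamma}$.
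\item[(ii)] In the original units, both slopes are irrational and both action sets consist of the consecutive multiples of a common unit; and $\delta\le c$.
\end{itemize}
In particular, in these cases no randomized fixed point is $\delta$-accurate.
\end{theorem}

\begin{theorem}\label{up}
There is $C>0$ with the following properties.
\begin{itemize}
\item[(i)] If $|a_1a_2|\ge1/4$, there are finite sets $X_1,X_2\subset I$ with $\kappa\le C$ and $h$ arbitrarily small that carry a $Ch$-accurate randomized fixed point.
\item[(ii)] If $|a_1a_2|<1/4$, then for every $\kappa_0\ge C$ there are finite sets $X_1,X_2\subset I$ with $\kappa\le\kappa_0$ and $h$ arbitrarily small that carry a $C\kappa_0^{-\gamma}$-accurate randomized fixed point.
\end{itemize}
\end{theorem}

Below the threshold, the attainable accuracy on fine action sets is thus set by their unevenness, and adding more actions does not improve it. At or above the threshold, the sets must in general be adapted to the game, as Theorem~\ref{low}(ii) shows. Under global assumptions, the criterion extends from $I$ to the whole game.

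\begin{corollary}\label{cor}
Consider a regular equilibrium of a game with compact action intervals and continuous payoffs. Suppose that $f_1^*,f_2^*$ are continuous, that they are the unique maximizers in Eq.~\eqref{cont}, and that applying them alternately drives every action to the crossing point. Then the following are equivalent.
\begin{itemize}
\item[(a)] There are finite action sets, becoming dense with bounded $\kappa$, that carry randomized fixed points whose means converge uniformly to $(f_1^*,f_2^*)$.
\item[(b)] $|a_1a_2|\ge1/4$.
\end{itemize}
\end{corollary}

\subsection{Example 1: duopoly game}
By Eq.~\eqref{duo}, Theorem~\ref{low}(i) applies for all $\epsilon_1,\epsilon_2\in(0,1)$ whenever both firms produce. Hence, however small the unit of output, every fixed point stays a fixed distance away from the linear equilibrium, whether or not the firms randomize. Since $u_i$ is affine in $x_j$, this conclusion holds for ordinary expected-utility maximizers.

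\subsection{Example 2: duopoly game with stronger interaction}
Let $u_i=x_i(1-x_i-bx_j)$ with $0<b\le\sqrt2$, and let $\epsilon_1=\epsilon_2=1/2$. A symmetric linear equilibrium has slope $-\alpha$, where $\alpha=b/4+b\alpha^2/2$. The smaller root
\begin{equation}
\alpha=\frac{1-\sqrt{1-b^2/2}}{b}
\end{equation}
gives a regular equilibrium. Near its crossing point, it is a limit of fixed points with bounded unevenness exactly when $b\ge4/3$. Both sides of the threshold therefore occur among quadratic games.

\section{Summary and discussion}
We have determined when a regular equilibrium of mutual recognition survives the introduction of a smallest unit. It never does with deterministic intentions. With randomized intentions on suitably chosen sets of bounded unevenness, it does so near the crossing point exactly when $|a_1a_2|\ge1/4$. The intermediate equilibria of the duopoly game in Ref.~\cite{FK} therefore depend on perfect divisibility. In that work, leaders arise from unequal speeds of learning. Propositions~\ref{fol} and \ref{ex} show that, on the integers, a best-responding firm is unavoidable at the extreme crossing points of deterministic fixed points, and that leadership can arise with no asymmetry.

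The deterministic obstruction is not caused by looking only one reply ahead. In the alternating-move game of Ref.~\cite{MT87}, the continuation value after the other's reply depends only on that reply. Take a box on which $\partial u_i/\partial x_i\ne0$ for both firms, and pure equilibrium strategies on finite sets that map the box into itself. Two actions that draw the same reply are strictly ranked, in the same order in every state of the box. Hence each strategy is injective on the other's repertoire. If the strategies were close to strictly monotone contractions, each would take a further value near the edge of the box. Each repertoire would then be larger than the other, which is impossible.

Our results assume exact maximization. Rounding $f^*$ gives an approximate fixed point, so players who ignore small gains are not covered, and neither are players who smooth what they read. We have also not classified the fixed points of the integer duopoly, nor shown that the one in Proposition~\ref{ex} attracts orbits. Where the orbits go after leaving the smooth equilibrium remains open.

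\newpage
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{General games}
\subsection{Proof of Theorem~\ref{low}}
Put $K:=\alpha\rho/\delta$, which we may assume to be large. We show that some repertoire has at least $cK$ points in an interval shorter than $Kh$, and then bound this number from above. The argument goes back $O(\log(1/s))$ steps from time $T$. If the asserted bound on $T$ fails, all times used are at least 1, and we assume this.

\emph{Step 1: a mean reply to a used action is within $h$ of an action.} For $1\le t<T$ and $y\in R_{t+1}$, let $g_t(y):=\min S_t(y)$. By Eq.~\eqref{Lc}, the map $g_t:R_{t+1}\to R_t$ is monotone. We claim that
\begin{equation}
0\le f_t(y)-g_t(y)\le h.
\label{round}
\end{equation}
Since $|y|\le\beta\rho$, the point $y$ has a neighbor $y'\in X_{t+1}\cap I$ with $|y'-y|\le h$ and $a_t(y'-y)<0$. By Eq.~\eqref{Lc}, no point of $S_t(y')$ exceeds $g_t(y)$, so $f_t(y')\le g_t(y)$. By Eq.~\eqref{La} at time $t+1$, we have $f_t(y')\ge f_t(y)-h$. This proves the claim.

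\emph{Step 2: density persists down to the scale $Kh$.} We use a bounded-distortion estimate of the kind familiar from interval maps \cite{dMvS}. Let $P_T:=R_T$ and $P_t:=g_t(P_{t+1})$. Let $\ell_t$ be the diameter of $P_t$, and let $\Delta_t$ be its largest gap. Initially,
\[
\ell_T\ge\alpha\rho\ge Kh,\qquad \Delta_T/\ell_T\le3/K.
\]

Suppose that $\ell_{t+1},\dots,\ell_T\ge Kh$. Let $\mu_t=\alpha+O(\rho)$ be the absolute slope of $f_t$ between the extreme points of $P_{t+1}$. By monotonicity and Eq.~\eqref{round},
\begin{equation}
|\ell_t-\mu_t\ell_{t+1}|\le h,\qquad\text{so that}\qquad \alpha/2\le\ell_t/\ell_{t+1}\le\beta.
\label{ell}
\end{equation}
Each point of $P_{t+1}$ is chosen against a point of $P_{t+2}$, or of $I$ if $t+1=T$. In both cases that set has diameter $O(\ell_{t+1})$. By Eq.~\eqref{Lb} and the Lipschitz continuity of $M_{t+1}$, all absolute slopes of $f_t$ between points of $P_{t+1}$ equal $\mu_t+O(\ell_{t+1})$. Consecutive points of $P_t$ are images of consecutive points of $P_{t+1}$. Hence $\Delta_t\le(\mu_t+C\ell_{t+1})\Delta_{t+1}+h$, and
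\begin{equation}
\frac{\Delta_t}{\ell_t}\le\left(1+C\ell_{t+1}+\frac{Ch}{\ell_{t+1}}\right)\frac{\Delta_{t+1}}{\ell_{t+1}}+\frac{Ch}{\ell_{t+1}}.
\label{dist}
\end{equation}

Let $t_0$ be the largest time with $\ell_{t_0}<Kh$. By Eq.~\eqref{ell}, we have $T-t_0=O(\log(1/h))$, and the geometric sums over $t>t_0$ satisfy $\sum\ell_t=O(\rho)$ and $\sum h/\ell_t=O(1/K)$. Iterating Eq.~\eqref{dist} gives $\Delta_{t_0}/\ell_{t_0}\le C/K$. Therefore
\begin{equation}
\#P_{t_0}\ge cK.
\label{many}
\end{equation}

\emph{Step 3: counting.} Let $J_{t_0}$ be the convex hull of $P_{t_0}$. For $t\le t_0$, let $J_{t-1}$ be the convex hull of $f_{t-1}(R_t\cap J_t)$, which may be empty. Put $\nu_t:=\#(R_t\cap J_t)$. Call $x\in R_t\cap J_t$ a \emph{hit} if $f_{t-1}(x)\in R_{t-1}$, and let $\nu_t'$ be the number of hits. Then
\begin{equation}
\nu_t'\le\nu_{t-1},\qquad \nu_t\le\nu_{t-1}+1+\nu_t'.
\label{count}
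\end{equation}
The first inequality holds because $f_{t-1}$ is injective on $R_t$, by Eq.~\eqref{Lb}. For the second, let $x$ not be a hit. Then $f_{t-1}(x)$ lies in one of the at most $\nu_{t-1}+1$ components of $J_{t-1}\setminus R_{t-1}$, and $S_{t-1}(x)$ has points on both sides of that component. By Eq.~\eqref{Lc} at time $t-1$, two different $x$ cannot share a component.

Next we estimate the length of $J_t$. If $x\in S_t(y)$ with $y\in I$, accuracy gives $|y|\le C(|x|+\delta)$ and $|f_{t-1}(x)|\le\beta|x|+\delta$. Thus $J_{t_0-k}$ lies within $\beta^k\rho+C\delta$ of the origin, and the absolute slopes in Eq.~\eqref{Lb} there are $\alpha+O(\beta^k\rho+\delta)$. Consequently,
\begin{equation}
|J_{t_0-k}|<Kh\,\alpha^k e^{C(\rho+k\delta)}.
\label{J}
\end{equation}
Let $k_0$ be the least integer with $2K\kappa\alpha^{k_0}\le1$. Since $K\kappa\le\rho/s$, we have $k_0=O(\log(1/s))$. In case (i), $\kappa\le\delta^{-1/\gamma}$, and in case (ii), $\kappa$ is bounded. In both cases $k_0\delta=O(\delta\log(1/\delta))$, so the exponential in Eq.~\eqref{J} is at most 2 for $k\le k_0$. Hence $|J_{t_0-k_0}|<s$ and $\nu_{t_0-k_0}\le1$.

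\emph{Case (i).} Eq.~\eqref{count} gives $\nu_t+1\le2(\nu_{t-1}+1)$. With $d:=\log2/\log(1/\alpha)<1$, Eq.~\eqref{many} yields
\[
cK\le\nu_{t_0}\le2^{k_0+1}\le C(K\kappa)^d.
\]
As $d/(1-d)=\gamma$, we get $K\le C\kappa^\gamma$, that is, $\delta\ge\alpha\rho\kappa^{-\gamma}/C$. This is a contradiction if the constant $c$ of the theorem is small enough.

\emph{Case (ii).} If two hits are $n$ units apart, the slope of $f_{t-1}$ between them is, in the original units, an integer divided by $n$. It is also within $O(\rho)$ of one of two fixed irrational numbers. For any given $\Lambda$, a small enough $\rho$ therefore forces $n\ge\Lambda$, so that $\nu_t'\le1+C|J_t|/(\Lambda h)$. Summing Eq.~\eqref{count} and using Eq.~\eqref{J}, we get
\[
cK\le1+2k_0+CK/\Lambda,\qquad k_0=O(\log K).
\]
These constants do not depend on $\rho$. We may thus fix $\Lambda=2C/c$ before choosing $\rho$, and the inequality fails for large $K$. \qed

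\subsection{Proof of Theorem~\ref{up}}
We build the action sets together with a function whose graph consists of arcs of indifference curves. The use of indifference to hold steps in place follows Ref.~\cite{KS}.

Let $Z$ be the disjoint union of two copies $I_1,I_2$ of $I$, one for each player. We regard a pair $F_i:I_j\to I_i$ as a single map $F:Z\to Z$, and we write $M=M_i$ on $I_i$. For a large integer $n$, choose integers $m_0,\dots,m_n$ and numbers $\theta,h_0$ as follows:
\begin{equation}
\begin{array}{llll}
\alpha\ge1/2:\quad & m_k=\lceil(n-k)\log_2(1/\alpha)\rceil,\quad & \theta=0,\quad & h_0=\alpha^n\rho;\\[2pt]
\alpha<1/2: & m_k=\min(m,n-k), & \theta=2^{-m},\quad & h_0=(2\alpha)^{-m}\alpha^n\rho.
\end{array}
\end{equation}
In the second line, the integer $m\ge0$ is fixed as $n\to\infty$. In both lines, $m_n=0$ and $m_{k-1}-m_k\in\{0,1\}$. Put $\omega(x):=\theta|x|+h_0$ and $A:=\rho^{-1/2}$. Let $\mathcal K$ be the set of Lipschitz pairs $F$ with
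\[
F_i(0)=0,\qquad |F'-(f^*)'|\le A\omega\quad\text{a.e.}
\]
This set is convex and compact in the uniform norm.

\emph{Step 1: cells.} For $F\in\mathcal K$, we have $|F'(x)|=\alpha+O(A(|x|+h_0))$. For small $\rho$ and large $n$, this lies in $[\alpha/2,\beta]$, and $F_i'$ has the sign of $a_i$. Along $n+1$ iterates of any point, the errors sum to $O(\sqrt\rho+Anh_0)$, which is small. Hence $F^k$ multiplies lengths by factors in $[\alpha^k/2,2\alpha^k]$ for $k\le n+1$.

The closure of $Z\setminus F(Z)$ consists of four intervals, each of length comparable to $\rho$. For $0\le k\le n$, divide each of them into $2^{m_k}$ equal parts, and call the images of these parts under $F^k$ the \emph{cells of level $k$}. The two origins divide $F^{n+1}(Z)$ into four further, \emph{innermost}, cells. The cells tile $Z$.

A cell of level $k$ has length comparable to $\alpha^k\rho\,2^{-m_k}$ and distance from the origin comparable to $\alpha^k\rho$. An innermost cell has length comparable to $\alpha^n\rho$. Thus every cell $Q$ satisfies
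\begin{equation}
c\alpha^n\rho\le|Q|\le C\omega(x)\qquad(x\in Q).
\label{cell}
\end{equation}

\emph{Step 2: switching points.} For a cell $Q\subset F(Z)$, the interval $F^{-1}(Q)$ is one cell or the union of two adjacent cells. For level $k\ge1$, this is because $m_{k-1}-m_k\in\{0,1\}$. For an innermost cell, the preimage consists of an innermost cell and a cell of level $n$. If there are two cells, let $\tau_Q$ be their common endpoint. If there is one, let $\tau_Q:=F^{-1}(\min Q)$.

Set $\tau(x):=\tau_Q$ inside such a cell $Q$. Outside $F(Z)$, let $\tau(x)$ have the sign of $(f^*)^{-1}(x)$ and the modulus $\max(\rho,|(f^*)^{-1}(x)|)$. Then
\begin{equation}
|\tau(x)-(f^*)^{-1}(x)|\le C\omega(x).
\label{tau}
\end{equation}
Indeed, if $x=F(y)$, then $|\tau(x)-y|\le C\omega(x)$ by Eq.~\eqref{cell}, and
\[
|y-(f^*)^{-1}(x)|\le C|f^*(y)-F(y)|\le CA\rho\,\omega(y)\le C\omega(x).
\]
For $x\notin F(Z)$, the last estimate at $y=\pm\rho$ and the monotonicity of $f^*$ give $|(f^*)^{-1}(x)|\ge\rho-C\omega(x)$, which is again Eq.~\eqref{tau}. Since $\tau=O(\rho)$, we may take $\rho$ so small that Eq.~\eqref{signs} holds at all arguments used below.

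\emph{Step 3: self-consistency.} Let $G=\Phi(F)$ be the Lipschitz solution, on each copy of $I$, of
\begin{equation}
G'(x)=M(x,G(x),\tau(x)),\qquad G(0)=0.
\label{ode}
\end{equation}
By Eqs.~\eqref{foc} and \eqref{tau}, we have $|G'-(f^*)'|\le C|G-f^*|+C\omega$. As $\omega$ is nondecreasing in $|x|$, Gronwall's inequality gives $|G'-(f^*)'|\le C\omega$. This is at most $A\omega$ for small $\rho$, so $\Phi(\mathcal K)\subset\mathcal K$.

The cell endpoints and the points $\tau_Q$ depend continuously on $F$. Hence so does $\tau$ in $L^1$, and so does $G$ in the uniform norm. Schauder's theorem gives $F\in\mathcal K$ with $\Phi(F)=F$, which we now fix.

\emph{Step 4: optimality.} For $y\in I_j$, consider $V(x):=U_i(x,F_j(x),y)$ on $I_i$. By Eq.~\eqref{ode},
\[
V'(x)=\partial_wU_i\cdot\bigl[M_i(x,F_j(x),\tau(x))-M_i(x,F_j(x),y)\bigr].
\]
By Eq.~\eqref{signs}, this has the sign of $a_i(y-\tau(x))$. On a cell $Q\subset F(Z)$, that is the sign of $F_i(y)-F_i(\tau_Q)$, where $F_i(\tau_Q)\in Q$. Thus $V$ is nondecreasing on such cells below $F_i(y)$ and nonincreasing on those above it. The same holds on the cells of level 0, because $|\tau|\ge\rho\ge|y|$ there. We assign player $i$'s choice against $y$ as follows.
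\begin{enumerate}
\item If $F_i(y)$ is a cell endpoint, it maximizes $V$. The player chooses it.
\item If $F_i(y)$ is interior to $Q$ and $y=\tau_Q$, then $V$ is constant and maximal on $Q$. The player randomizes between the endpoints of $Q$ with mean $F_i(y)$.
\item If $y$ is interior to a cell that is mapped onto a cell $Q$, then $V$ increases on $Q$ by the choice of $\tau_Q$. The player chooses the maximizer $\max Q$, which exceeds $F_i(y)$.
\end{enumerate}
Every cell endpoint $y$ falls under rule 1 or rule 2. Indeed, if $F_i(y)$ is interior to $Q$, then $y$ is interior to $F^{-1}(Q)$ and so equals $\tau_Q$.

Let $X_i$ contain all cell endpoints in $I_i$. If $\alpha<1/2$, also divide each cell $Q$ of level $k<n-m$ into $\lceil|Q|/h_0\rceil$ equal parts, and add the division points. These cells have $|Q|\ge ch_0$ and $m_k=m_{k+1}$, so the added points fall under rule 3.

The resulting mean intention $f_j$ equals $F_j$ at cell endpoints and is at least $F_j$ at the added points. Since $\partial_wU_i<0$, the objective $U_i(x,f_j(x),y)$ equals $V(x)$ at cell endpoints and is at most $V(x)$ at the added points. All the assigned choices are cell endpoints that maximize $V$. We have therefore obtained a fixed point of Eq.~\eqref{disc}.

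By construction, $h\le Ch_0$ and $s\ge c\alpha^n\rho$. By Eq.~\eqref{cell} and the definition of $\mathcal K$, the fixed point is $C(\theta\rho+h_0)$-accurate. For $\alpha\ge1/2$, both $h$ and $s$ are comparable to $h_0$, which proves (i). For $\alpha<1/2$, we have $\kappa\le C(2\alpha)^{-m}$ and $\theta=(2\alpha)^{m\gamma}$. Taking the largest $m$ with $C(2\alpha)^{-m}\le\kappa_0$ and letting $n\to\infty$ proves (ii). \qed

\subsection{Proof of Corollary~\ref{cor}}
We begin with an observation. Suppose that the action sets become dense and the means converge uniformly to $f^*$. Then the maximizers in Eq.~\eqref{disc} converge uniformly to $f^*$ as well. Indeed, if $x_n$ is a maximizer against $y_n$ and $(x_n,y_n)\to(x,y)$, then $x$ maximizes $U_i(\cdot,f_j^*(\cdot),y)$ by continuity, so $x=f_i^*(y)$. Hence (a) gives $\delta$-accurate fixed points with $\delta\to0$ and bounded $\kappa$. By Theorem~\ref{low}(i), this implies (b).

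Conversely, assume (b). Call $y_0,y_1,\dots$ an $\eta$-chain if $|y_{k+1}-f^*(y_k)|\le\eta$ for all $k$, with the players alternating. By attraction, continuity and compactness, there are $\eta>0$ and $k_*$ such that every $\eta$-chain meets $I$ within $k_*$ steps.

Take the action sets of Theorem~\ref{up}(i), and extend them outside $I$ with spacing comparable to $h$. Keep the intentions on $I$. Against $y\notin I$, temporarily allow only actions within $\eta$ of $f^*(y)$. Kakutani's theorem gives intentions outside $I$ that are optimal subject to this restriction.

Let $Y_k$ be the set of actions from which every $\eta$-chain meets $I$ within $k$ steps. As $h\to0$, the means converge uniformly to $f^*$ on $Y_0$. Suppose that they do so on $Y_k$. All actions allowed against $y\in Y_{k+1}\setminus Y_0$ lie in $Y_k$, and they include the action nearest to $f^*(y)$. Comparing with that action, the argument of the first paragraph gives uniform convergence on $Y_{k+1}$. After $k_*$ steps we have uniform convergence everywhere.

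By the first paragraph, the unrestricted maximizers now converge uniformly to $f^*$. For small $h$, they lie within $\eta$ of $f^*(y)$, and they lie in $I$ when $y\in I$. No restriction binds, and we have fixed points of the whole finite game. \qed

\section{Duopoly game}
\subsection{Proof of Proposition~\ref{fol}}
The objective depends on $y$ only through the term $-(1-\epsilon_i)xy$. Adding the optimality inequalities at two values of $y$ shows that each $f_i$ is nonincreasing. Hence $f_2\circ f_1$ is a nondecreasing map of a finite chain, and it has a fixed point.

Let $(x,y)$ be the crossing point with least $y$. Raising one's output never raises the reply, so the objective at a higher output is at least the one-shot payoff there. Therefore neither firm gains in the one-shot game by raising its output. By concavity, it suffices to find a firm that cannot gain by lowering its output by one unit. If $y=0$, firm 2 is such a firm.

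Otherwise, put $x':=f_1(y-1)\ge x$, so that $f_2(x')\le y$. If $f_2(x')<y$, then $f_2\circ f_1$ would map $\{0,\dots,y-1\}$ into itself and have a fixed point there. Thus $f_2(x')=y$. There are two cases.

If $x'=x$, firm 2 can choose $y-1$ without changing the reply. The optimality of $y$ then gives $u_2(x,y)\ge u_2(x,y-1)$.

If $x'>x$, firm 1 weakly prefers $x'$ to $x$ against $y-1$, and both actions draw the reply $y$. This gives $x+x'\le p_1-y+1-\epsilon_1$. Hence $2x\le p_1-y$, and firm 1 cannot gain by lowering its output.

The other statement follows by exchanging the firms. \qed

\subsection{Proof of Proposition~\ref{ex}}
Note that $N=L+2B$ and $B<L$. Put $\phi(y):=B-(1-\epsilon)(y-L)/2$, which lies in $(0,B]$ for $L\le y\le N$. Write $W(x,y):=U_i(x,f(x),y)$.

First consider $x=L+k$ with $k\ge1$. The number $e:=B-f(L+k)$ is an integer nearest to $(1-\epsilon)k/2$, so $0\le e\le(1-\epsilon)k$. Therefore
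\begin{align*}
W(L+k,y)-W(L,y)&=k\bigl(N-2L-\epsilon B-(1-\epsilon)y\bigr)-k^2+\epsilon(L+k)e\\
&\le(1-2\epsilon)Lk-\bigl(1-\epsilon(1-\epsilon)\bigr)k^2<0.
\end{align*}
Thus no output above $L$ is ever optimal.

For $x<L$, the reply is $L$, and $W(x,y)=x(2\phi(y)-x)$. The difference
\[
D(y):=W(L,y)-\max_{x<L}W(x,y)
\]
is strictly decreasing, since $\partial_yW(x,y)=-(1-\epsilon)x$. Moreover $W(L,L)=(1-\epsilon)LB=B^2$ and $\max_{x<L}W(x,L)=B^2$, so $D(L)=0$. Hence $L$ is optimal for $y<L$, and an integer nearest to $\phi(y)$ is optimal for $y\ge L$. This shows that $(f,f)$ is a fixed point.

Finally, let $(x,y)$ be a crossing point. If $y<L$, then $x=L$ and $y=B$. If $y\ge L$, then $x\le B<L$, so $y=L$ and $x=B$. \qed

\end{document}
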